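# Strong Interference Without Degradedness

Claude

*Autonomous unpublished manuscript*

## Exact Capacity of Gaussian Networks with Fewer Receive Antennas than Interferers

***Abstract:*** **This paper asks when decoding all connected messages at every receiver achieves the capacity region of a real Gaussian interference network. The transmitters have one antenna each and do not cooperate; the receivers may have several antennas. For such networks, Farsani's general strong interference conditions amount to degradedness. In a fully connected network with fewer receive antennas than interferers, they hold only on a set of gains of measure zero. We prove a converse in which degradedness is replaced by a power-dependent form of diagonal dominance that permits negative eigenvalues. Three capacity results follow. First, a strictly degraded network whose interference vectors are in general position remains in the strong interference regime under all small perturbations of its existing links, provided that $(m-r)\|\Lambda\|<r$ at each receiver. Here $m$ counts the interferers, $r$ counts the antennas, and $\Lambda$ is the received covariance. Second, for every number of users and all powers, two receive antennas suffice for joint decoding to be optimal on a nonempty open set of fully connected interference channels in which no partial sum-rate constraint is redundant. Third, for a many-to-one network with $r$ antennas and $r+1$ interferers in simplex position, we locate the power at which joint decoding stops being optimal. For a fixed cross gain greater than one, outside the very strong regime, it is optimal up to an effective signal-to-noise ratio of $r-O(\sqrt r)$ and suboptimal above $r$.**

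# I. INTRODUCTION

When is it optimal for a receiver to decode the interference it hears? For two users, Carleial [2] found the very strong regime. Sato [3] and Han and Kobayashi [4] determined the Gaussian capacity region whenever each cross link is at least as strong as the corresponding direct link, and Costa and El Gamal [5] treated the discrete channel. Two-user vector channels were studied in [9], [10]. The extension to three or more users is posed as an open problem in [6, Ch. 6].

Farsani [1] calls a network *strong* if decoding all connected messages achieves its capacity region; Shang and Poor [10] use the same operational definition for two users. He gives sufficient conditions for every topology [1, Th. 11]. These compare mutual informations over all *joint* distributions of the interfering inputs. In a Gaussian network they force the interference seen at one receiver to be a degraded version of that seen at another. If a receiver has fewer antennas than interferers, it is blind to some linear combinations of them, and the other receiver must be blind to those same combinations. A generic perturbation of the gains destroys this property.

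The regimes of [7], [8] survive perturbation, but they require all but one of the interferers at each receiver to be very strong. Farsani suggests that conditions on a smaller family of inputs should often suffice [1, Sec. V.B.5]. He also warns that checking Gaussian inputs alone is not valid [1, Remarks 14].

The obstacle is alignment. Independent transmitters can use structured codes so that a receiver recovers their combined interference without recovering the individual messages [11], [12]. A converse without degradedness must show that, at the given powers, no such code gains anything.

We develop such a converse. Section II contains the lemmas. Their main content is that, in a good code, the estimation errors of different interferers cannot be strongly correlated unless the receiver loses output entropy. Polyanskiy and Wu [13] introduced Talagrand's inequality into interference converses, and we borrow that idea. Their error term grows as the square root of the entropy loss, which is enough to determine a corner point. Ours is linear in the loss. When its coefficient is at most one, the loss pays for it, and the multiple-access bounds hold exactly.

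In Section III we obtain a strong interference condition for arbitrary connectivity and demands (Theorem 1). In Section IV we show that strict degradedness is stable under an explicit condition on the interference vectors (Theorem 2). We then construct open sets of strong $K$-user channels with two antennas per receiver (Theorem 3); the conditions of [1] need at least $K-1$ antennas to hold on an open set. An analogous stability question for treating interference as noise over finite alphabets is studied, by different methods, in [17].

In Section V we give an alignment scheme which shows that a restriction on the powers is necessary (Theorem 4). On a family of many-to-one networks, the scheme and the converse yield the same threshold to first order in the number of antennas (Theorem 5).

# II. PRELIMINARIES

Logarithms are natural and $\psi(x)=\frac12\log(1+x)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\succeq$ for the semidefinite order, and $\operatorname{sym}B=(B+B^{\mathsf T})/2$. A relation between matrices "on $T$" refers to their principal submatrices indexed by $T$.

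There are $K$ single-antenna transmitters. Transmitter $i$ knows only its own message and has average power at most $P_i>0$. The messages are independent and uniform. Receiver $j$ has $r_j$ antennas and observes

$$Y_j=\sum_{i=1}^K h_{ji}X_i+Z_j,\qquad h_{ji}\in\mathbb R^{r_j},\quad Z_j\sim\mathcal N(0,I).\tag{1}$$

Its connected transmitters are $N_j=\{i:h_{ji}\ne0\}$. It demands the messages in a set $D_j\subseteq N_j$, and its interferers are $U_j=N_j\setminus D_j$. Every message is demanded by at least one receiver. Capacity is defined with vanishing average error probability.

For $S\subseteq N_j$, put $R(S)=\sum_{i\in S}R_i$ and

$$C_j(S)=\tfrac12\log\det\Big(I+\sum_{i\in S}P_ih_{ji}h_{ji}^{\mathsf T}\Big).$$

Gaussian codebooks with joint decoding achieve

$$\mathfrak R_{JD}=\{R\in\mathbb R_+^K:\ R(S)\le C_j(S)\ \text{ for all } j \text{ and all } S\subseteq N_j\}.\tag{2}$$

***Definition 1*** ([1, Def. 4]): *The network is in the strong interference regime if its capacity region is $\mathfrak R_{JD}$.*

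Let $\Gamma_j=(h_{ji}^{\mathsf T}h_{jk})_{i,k}$ be the Gram matrix of receiver $j$, and define

$$\gamma_i=\min_{j:\,i\in D_j}|h_{ji}|^2,\qquad \Lambda_j=I+\sum_iP_ih_{ji}h_{ji}^{\mathsf T}.$$

When $j$ is fixed, we write $h_i=h_{ji}$ and $\Lambda=\Lambda_j$. For $i\in U_j$ we set

$$\theta_i=h_i^{\mathsf T}\Lambda^{-1}h_i>0,\qquad u_i=\theta_i^{-1/2}\Lambda^{-1/2}h_i.\tag{3}$$

Each $u_i$ is a unit vector. We use two published results.

**Fact A** (Talagrand [14]). If the law of a random vector $V$ has relative entropy $d$ with respect to the standard Gaussian law, then $V$ can be coupled with a standard Gaussian vector $W$ so that $\mathbb E|V-W|^2\le2d$.

**Fact B** ([15, Lemma 4]; see also [16, Eqs. (9), (10)]). Let $X$ be a finitely supported random vector, let $Z$ be an independent standard Gaussian vector, and put $Y=A^{1/2}X+Z$ for $A\succeq0$. Then $I(X;Y)$ is concave in $A$, with gradient $\frac12\mathbb E\operatorname{Cov}(X\mid Y)$.

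## ➢ New Lemmas

Fix a receiver $j$, a set $S\subseteq N_j$, and a sequence of length-$n$ codes of fixed rates with vanishing error probability. Subtract from each codebook its mean, and replace all codewords of the transmitters outside $S$ by zero. The power constraints still hold. The messages in $S$ remain decodable wherever they are demanded, because a receiver can add back the means and locally generated codewords.

From now on, $X_i\in\mathbb R^n$ and $Y_j\in\mathbb R^{r_j\times n}$ refer to this modified code. Define the *entropy loss*

$$\Delta=nC_j(S)-I(X;Y_j).\tag{4}$$

The first lemma says that each interfering codeword becomes nearly Gaussian when a suitable independent vector is added to it.

***Lemma 1)*** *We have $\Delta\ge0$. For each $i\in U_j$ there are zero-mean random vectors $F_i,G_i,e_i$, jointly distributed with $X_i$, such that*

$$X_i+F_i=G_i+e_i,\qquad F_i\text{ is independent of }X_i,\qquad G_i\sim\mathcal N(0,\theta_i^{-1}I_n).\tag{5}$$

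*Moreover, the numbers $\delta_i=\mathbb E|e_i|^2$ satisfy, for all $b_i\ge0$,*

$$\sum_ib_i\delta_i\le2\Delta\,\Big\|\sum_i\frac{b_i}{\theta_i}u_iu_i^{\mathsf T}\Big\|.\tag{6}$$

*Proof of Lemma 1)* Let $\Lambda_S=I+\sum_{i\in S}P_ih_ih_i^{\mathsf T}$. The inputs are independent and centered, so $\mathbb E\,Y_jY_j^{\mathsf T}\preceq n\Lambda_S$. Hence

$$D\big(P_{Y_j}\,\|\,\mathcal N(0,\Lambda_S)^{\otimes n}\big)\le\tfrac n2\log\det(2\pi e\Lambda_S)-h(Y_j)=\Delta.$$

Add to $Y_j$ independent Gaussian columns of covariance $\Lambda-\Lambda_S$, and call the result $Y^*$. By data processing and Fact A, there is a coupling

$$\Lambda^{-1/2}Y^*=W+\varepsilon,\qquad \mathbb E|\varepsilon|^2\le2\Delta,$$

where $W$ is standard Gaussian. Extend the coupling to include $X$, keeping the joint law of $(X,Y^*)$.

Multiply this identity on the left by $\theta_i^{-1/2}u_i^{\mathsf T}$. The left side becomes $\theta_i^{-1}h_i^{\mathsf T}\Lambda^{-1}Y^*$. It contains $X_i$ with coefficient one, and its remaining terms $F_i$ are independent of $X_i$. Put

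$$G_i=\theta_i^{-1/2}u_i^{\mathsf T}W,\qquad e_i=\theta_i^{-1/2}u_i^{\mathsf T}\varepsilon.$$

All these vectors have mean zero, and (5) holds. The bound on $\mathbb E|\varepsilon|^2$ gives (6). ■

For $T\subseteq U_j$ and a positive semidefinite matrix $\Gamma$ indexed by $T$, consider the observation $O=\Gamma^{1/2}X_T+Z$, with $Z$ standard Gaussian. Any observation $AX_T+Z$ with $A^{\mathsf T}A=\Gamma$ is equivalent to it. With $\hat X_i=\mathbb E[X_i\mid O]$, define

$$g_T(\Gamma)=H(X_T\mid O),\qquad \Phi_{ik}=\mathbb E\langle X_i-\hat X_i,\,X_k-\hat X_k\rangle.$$

Apply Fact B with $A=\Gamma\otimes I_n$. It shows that $g_T$ is convex and that

$$g_T(\Gamma)\le g_T(\Gamma')-\tfrac12\operatorname{tr}\big((\Gamma-\Gamma')\Phi\big)\qquad\text{for every }\Gamma'\succeq0,\tag{7}$$

where $\Phi\succeq0$ is evaluated at $\Gamma$. Singular matrices are covered by continuity.

The next lemma is the central step. It bounds the off-diagonal entries in a row of $\Phi$ in terms of the diagonal entry of that row.

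***Lemma 2)*** *For every $T$ and $\Gamma$ as above, every $k\in T$, and all fixed real numbers $c_i$, $i\in T\setminus\{k\}$,*

$$-\sum_{i\ne k}c_i\Phi_{ik}\le\Big(\gamma_k\sum_{i\ne k}\frac{c_i^2}{\theta_i}\Big)^{1/2}\Phi_{kk}+\Big(2\Phi_{kk}\sum_{i\ne k}c_i^2\delta_i\Big)^{1/2}+o(n).\tag{8}$$

*Proof of Lemma 2)* We may assume $\sigma^2=\sum_{i\neq k}c_i^2/\theta_i>0$. We use the standard device of posterior resampling. Draw $\tilde X_T$ from the conditional law of $X_T$ given $O$, independently of $X_T$ given $O$, and let $d=\tilde X_k-X_k$. Then

$$\mathbb E\langle X_i,d\rangle=\mathbb E\langle\hat X_i,\hat X_k\rangle-\mathbb E\langle X_i,X_k\rangle=-\Phi_{ik},\qquad \mathbb E|d|^2=2\Phi_{kk}=O(n).\tag{9}$$

Given $(X_T,\tilde X_T)$, generate the triples $(F_i,G_i,e_i)$, $i\ne k$, independently, each from its conditional law given $X_i$ in Lemma 1. This has two consequences.

- Each $F_i$ is independent of $(X_T,\tilde X_T)$, so $\mathbb E\langle F_i,d\rangle=0$.
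- Since the inputs are independent, the triples are independent of one another and of $X_k$.

Put $G=\sum_{i\ne k}c_iG_i$ and $e=\sum_{i\ne k}c_ie_i$. Then $G\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X_k$, and $\mathbb E|e|^2=\sum_{i\ne k}c_i^2\delta_i$. By (5) and (9),

$$-\sum_{i\ne k}c_i\Phi_{ik}=\mathbb E\langle G,d\rangle+\mathbb E\langle e,d\rangle.\tag{10}$$

By the Cauchy–Schwarz inequality, the last term is at most the second term on the right of (8).

For the first term, put $G'=G/(\sigma\sqrt{\gamma_k})$. Some receiver $l$ with $|h_{lk}|^2=\gamma_k$ decodes message $k$. If it is told the other inputs, its observation is equivalent to $X_k+G'$, for which nearest-neighbor decoding is optimal. Let $\mathcal E$ be the event that some codeword is strictly closer than $X_k$ to $X_k+G'$. Then $\Pr(\mathcal E)\to0$.

The vector $X_k+d$ is always a codeword. Therefore, outside $\mathcal E$, we have $|G'-d|^2\ge|G'|^2$, that is,

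$$\langle G,d\rangle\le\tfrac12\sigma\sqrt{\gamma_k}\,|d|^2.$$

This holds pointwise, whatever the dependence between $G$ and $d$. The event $\mathcal E$ contributes at most

$$\Pr(\mathcal E)^{1/4}\,(\mathbb E|G|^4)^{1/4}\,(\mathbb E|d|^2)^{1/2}=o(n).$$

Thus $\mathbb E\langle G,d\rangle\le\sigma\sqrt{\gamma_k}\,\Phi_{kk}+o(n)$, and (8) follows from (10). ■

***Definition 2:*** *Let $B$ be a real square matrix indexed by $T\subseteq U_j$, not necessarily symmetric. The margin of its $k$-th row is*

$$\mu_k=B_{kk}-\Big(\gamma_k\sum_{i\ne k}\frac{B_{ki}^2}{\theta_i}\Big)^{1/2}.\tag{11}$$

*We call $B$ admissible if every nonzero row has positive margin. Its cost is*

$$\tau(B)=\frac12\,\Big\|\sum_k\sum_{i\ne k}\frac{B_{ki}^2}{\mu_k\theta_i}\,u_iu_i^{\mathsf T}\Big\|,\tag{12}$$

*where $k$ runs over the nonzero rows.*

The zero matrix is admissible at cost zero. Also, $\tau(\alpha B)=\alpha\tau(B)$ for $\alpha>0$.

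***Lemma 3)*** *Let $\Gamma,\Gamma'\succeq0$ on $T$, and suppose $\Gamma-\Gamma'\succeq\operatorname{sym}B$ with $B$ admissible. Then*

$$g_T(\Gamma)\le g_T(\Gamma')+\tau(B)\,\Delta+o(n).\tag{13}$$

*Proof of Lemma 3)* Let $\beta_k=\sum_{i\ne k}B_{ki}^2\delta_i$. Summing over the nonzero rows, we have

$$\begin{aligned}
\operatorname{tr}\big((\Gamma-\Gamma')\Phi\big)&\overset{(a)}{\ge}\sum_k\sum_iB_{ki}\Phi_{ik}
\overset{(b)}{\ge}\sum_k\Big(\mu_k\Phi_{kk}-\sqrt{2\beta_k\Phi_{kk}}\Big)-o(n)\\
&\overset{(c)}{\ge}-\sum_k\frac{\beta_k}{2\mu_k}-o(n)
\overset{(d)}{\ge}-2\tau(B)\Delta-o(n).
\end{aligned}$$

Here (a) uses $\Phi\succeq0$, (b) is Lemma 2 with $c_i=B_{ki}$, (c) completes the square, and (d) is (6). Substituting in (7) gives (13). ■

***Remark 1)*** Gershgorin's test for positive semidefiniteness uses the $\ell^1$ norm of the off-diagonal part of a row. The margin (11) uses a weighted $\ell^2$ norm, so an admissible matrix can have negative eigenvalues. Lemma 3 can therefore apply when the observation $\Gamma$ is blind in a direction that $\Gamma'$ sees.

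# III. A GENERAL STRONG INTERFERENCE CONDITION

We now combine Lemma 3 with the usual removal of decoded messages. In the following definition, receiver $j$ is fixed, $T\subseteq U_j$, and the matrices $\Gamma,\Gamma'$ are positive semidefinite. All costs use the parameters (3) of receiver $j$.

***Definition 3:*** *A pair $(T,\Gamma)$ is certified at cost $t$ if this follows from finitely many applications of the rules below.*

1. ***Termination.*** *The empty set is certified at cost $0$.*
2. ***Removal.*** *If $\Gamma\succeq\Gamma_l$ on $T$ for some receiver $l$, and $(T\setminus D_l,\Gamma)$ is certified at cost $t$, then so is $(T,\Gamma)$.*
3. ***Averaging.*** *A convex combination of matrices certified on $T$ is certified on $T$, at the same convex combination of their costs.*
4. ***Comparison.*** *If $(T,\Gamma')$ is certified at cost $t$, and $\Gamma-\Gamma'\succeq\operatorname{sym}B$ with $B$ admissible, then $(T,\Gamma)$ is certified at cost $t+\tau(B)$.*

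A certificate is thus a finite list of matrix inequalities in the gains and powers.

***Theorem 1)*** *If, for every receiver $j$, the pair $(U_j,\Gamma_j)$ is certified at cost at most $1$, then the network (1) is in the strong interference regime.*

*Proof of Theorem 1)* Only the converse is needed. Fix $j$ and $S\subseteq N_j$, and modify a reliable code sequence as in Section II. We claim that certification at cost $t$ implies

$$g_T(\Gamma)\le t\Delta+o(n).\tag{14}$$

This is trivial for Rule 1. Rule 3 preserves (14) by convexity, and Rule 4 preserves it by Lemma 3. For Rule 2, the chain rule gives

$$g_T(\Gamma)=H(X_{T\cap D_l}\mid O)+g_{T\setminus D_l}(\Gamma).$$

Since $\Gamma\succeq\Gamma_l$ on $T$, the output $Y_l$ with the inputs outside $T$ removed is a degraded version of $O$. By Fano's inequality the first term is $o(n)$. This proves (14).

Fano's inequality also gives $nR(S)\le H(X)+o(n)$ and $H(X_{D_j}\mid Y_j)=o(n)$. The inputs outside $N_j$ are zero. Hence

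$$\begin{aligned}
nR(S)&\le I(X;Y_j)+g_{U_j}(\Gamma_j)+o(n)\\
&\le\big(nC_j(S)-\Delta\big)+\Delta+o(n).
\end{aligned}$$

Every constraint in (2) is therefore an outer bound. ■

***Remark 2)*** Apply the conditions of [1, Th. 11] to the network (1), and test them on Gaussian inputs supported on a line. Each becomes a semidefinite comparison of Gram matrices, and together they give a certificate of cost zero.

In particular, when $U_j\neq\emptyset$ they require $\Gamma_j\succeq\Gamma_l$ on $U_j$ for some $l\ne j$. Suppose the network is fully connected and $r_j<|U_j|$. Then, on $U_j$, the gain rows of receiver $l$ must lie in the row space of receiver $j$, which is a proper subspace. This happens only on a set of gains of measure zero.

***Example 1:*** **Two interfering multiple-access channels**

This is the topology of [1, Fig. 6]. Each of two receivers has $r$ antennas and is served by $m=r+1$ transmitters of power $P$. Each direct matrix is an arbitrary $r\times m$ matrix with orthonormal rows and nonzero columns. Each cross matrix has Gram matrix $a^2\Pi$, where

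$$\Pi=I-\tfrac1m\mathbf 1\mathbf 1^{\mathsf T}.$$

Unless the direct matrices annihilate $\mathbf 1$, degradedness fails for every $a$. Nevertheless, the network is in the strong interference regime whenever

$$r\ge9,\qquad a^2\ge2,\qquad 1+3P\le\frac{2r^2}{9(r+1)}.\tag{15}$$

To see this, note that $\Lambda=(1+P+a^2P)I$, that $\gamma_i\le1$, and that $\sum_iu_iu_i^{\mathsf T}=(m/r)I$. All $\theta_i$ have a common value $\theta$, and (15) gives

$$\sigma^2\triangleq\frac1{r\theta}=\frac{m(1+P+a^2P)}{a^2r^2}\le\frac19.$$

By Rules 1 and 2, $(U_j,I)$ is certified at cost zero. Take $B=2\Pi-I\preceq a^2\Pi-I$. Its margins are at least $(r-1-2r\sigma)/m>0$, and

$$\tau(B)\le\frac{2r\sigma^2}{r-1-2r\sigma}\le1.$$

Theorem 1 applies. If also $a^2<1+P$, then $r\psi(P+a^2P)<2r\psi(P)$, so the interference strictly reduces the sum capacity.

# IV. GENERAL MULTI-RECEIVER NETWORKS

## IV.A) Stability of the Strong Interference Regime

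We next ask whether a degraded network stays strong after a perturbation has destroyed its degradedness.

***Definition 4:*** *The network is strictly degraded if, for each receiver $j$ with $U_j\ne\emptyset$, there are $\eta\in(0,1)$ and receivers $l_1,\dots,l_s$ with the following property. With $T_0=U_j$ and $T_t=T_{t-1}\setminus D_{l_t}$, the set $T_s$ is empty and*

$$\Gamma_{l_t}\preceq(1-\eta)\Gamma_j\quad\text{on }T_{t-1},\qquad t=1,\dots,s.\tag{16}$$

***Definition 5:*** *Receiver $j$ separates its interferers if $U_j$ can be ordered so that, for each $k\in U_j$, some $f_k\in\mathbb R^{r_j}$ satisfies*

$$f_k^{\mathsf T}h_k=1,\qquad \gamma_k\sum_{i\text{ after }k}\frac{(f_k^{\mathsf T}h_i)^2}{\theta_i}<1.\tag{17}$$

Zero-forcing would make the sum in (17) vanish, and would need $r_j\ge|U_j|$. Condition (17) allows the later interferers to leak through the filter. The leakage, computed with powers $1/\theta_i$, need only stay below the noise level that message $k$ already tolerates.

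***Lemma 4)*** *Suppose receiver $j$ separates its interferers. For every nonempty $T\subseteq U_j$ and every $\epsilon>0$, there is a matrix $B$ on $T$, with all margins positive, such that*

$$\tau(B)<\epsilon,\qquad \epsilon\Gamma_j-\operatorname{sym}B\succ0\ \text{ on }T.$$

*Proof of Lemma 4)* Label $T$ as $1,\dots,q$ in the order of Definition 5. Put $c_{ki}=f_k^{\mathsf T}h_i$ and

$$\sigma_k=\Big(\gamma_k\sum_{i>k}c_{ki}^2/\theta_i\Big)^{1/2}<1.$$

Choose $0<\rho<\min_k(1-\sigma_k)$. For $\zeta>0$, let $B$ be upper triangular with

$$B_{kk}=\zeta^{2k}(1-\rho),\qquad B_{ki}=\zeta^{2k}c_{ki}\quad(i>k).$$

Its margins are $\zeta^{2k}(1-\rho-\sigma_k)>0$.

Let $x$ lie in the kernel of $\Gamma_j$ on $T$. Then $\sum_ic_{ki}x_i=0$ for every $k$. With $y_k=\zeta^kx_k$, this gives

$$x^{\mathsf T}Bx=-\rho|y|^2-\sum_{i<k}\zeta^{k-i}c_{ki}\,y_ky_i.$$

For small $\zeta$, this is negative for every nonzero $x$ in the kernel. By compactness of the unit sphere, $M\Gamma_j-\operatorname{sym}B\succ0$ for some $M>0$. Finally, replace $B$ by $\alpha B$, where $\alpha>0$ satisfies $\alpha M\le\epsilon$ and $\alpha\tau(B)<\epsilon$. ■

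***Theorem 2)*** *Suppose that a network is strictly degraded and that every receiver separates its interferers. Then every network with the same antenna numbers, connectivity and demands, and with sufficiently close gains and powers, is in the strong interference regime.*

*Proof of Theorem 2)* Primes denote the perturbed network. Fix $j$ with $U_j\ne\emptyset$, and truncate the sequence in Definition 4 so that $T_{s-1}\ne\emptyset$. Define $\Gamma^{(0)}=\Gamma_j'$ on $T_0$, and

$$\Gamma^{(t)}=\Gamma_{l_t}'+\Big[\big(1-\tfrac{t\eta}{s}\big)\Gamma_j-\Gamma_{l_t}\Big]\quad\text{on }T_{t-1},\qquad t=1,\dots,s.$$

By (16), the bracket is positive semidefinite, so $\Gamma^{(t)}\succeq\Gamma'_{l_t}$ on $T_{t-1}$. As the perturbation tends to zero,

$$\Gamma^{(t-1)}-\Gamma^{(t)}\longrightarrow\tfrac\eta s\,\Gamma_j\quad\text{on }T_{t-1}.$$

Let $B_t$ be given by Lemma 4 for the unperturbed network, with $T=T_{t-1}$ and $\epsilon=\eta/s$. The conclusions of that lemma are strict inequalities between continuous quantities. So, for a small enough perturbation, $B_t$ is admissible in the perturbed network, has cost below $1/s$, and satisfies

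$$\Gamma^{(t-1)}-\Gamma^{(t)}\succeq\operatorname{sym}B_t\quad\text{on }T_{t-1}.$$

Now work backwards from $T_s=\emptyset$. Rule 2 passes from $(T_t,\Gamma^{(t)})$ to $(T_{t-1},\Gamma^{(t)})$ at no cost. Rule 4 then passes to $(T_{t-1},\Gamma^{(t-1)})$ at an added cost below $1/s$. Thus $(U_j,\Gamma_j')$ is certified at cost below one, and Theorem 1 applies. ■

Separation can be checked by counting dimensions. In the next corollary, interferer $i$ occupies only the fraction $\gamma_i/(\gamma_i+\theta_i)$ of an antenna.

***Corollary 1)*** *The conclusion of Theorem 2 holds for a strictly degraded network if, at every receiver $j$,*

$$\sum_{i\in T}\frac{\gamma_i}{\gamma_i+\theta_i}<\operatorname{rank}\{h_{ji}:i\in T\}\qquad\text{for all nonempty }T\subseteq U_j.\tag{18}$$

*In particular, it holds if at every receiver any $r_j$ or fewer of the interference vectors are linearly independent, and*

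$$\big(|U_j|-r_j\big)\,\|\Lambda_j\|<r_j.\tag{19}$$

*Proof of Corollary 1)* Given $T$, let $A=\sum_{i\in T}h_ih_i^{\mathsf T}/\theta_i$ and $\ell_k=h_k^{\mathsf T}A^{+}h_k/\theta_k$, where $A^+$ is the pseudoinverse. The $\ell_k$ sum to $\operatorname{rank}A$. By (18), some $k\in T$ has $\ell_k>\gamma_k/(\gamma_k+\theta_k)$. The vector $f=A^+h_k/(\theta_k\ell_k)$ then satisfies $f^{\mathsf T}h_k=1$ and

$$\sum_{i\in T\setminus\{k\}}\frac{(f^{\mathsf T}h_i)^2}{\theta_i}=\frac1{\theta_k}\Big(\frac1{\ell_k}-1\Big)<\frac1{\gamma_k}.$$

Starting with $T=U_j$, remove this $k$ and repeat. This produces the order required in Definition 5.

For the second statement, (16) implies $|h_{ji}|^2\ge\gamma_i$ for $i\in U_j$. With $\lambda=\|\Lambda_j\|$, it follows that $\theta_i\ge\gamma_i/\lambda$. Each term in (18) is therefore at most $\lambda/(1+\lambda)<1$. This settles the case $|T|\le r_j$. For larger $T$ the rank is $r_j$, and (19) says precisely that $|U_j|\lambda/(1+\lambda)<r_j$. ■

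## IV.B) The K-User Interference Channel with Two Receive Antennas

Consider the classical topology, with $K$ receivers and $D_j=\{j\}$. By Remark 2, the conditions of [1] hold on no open set of fully connected channels when the receivers have fewer than $K-1$ antennas. For the strong interference regime itself, two antennas are enough.

***Theorem 3)*** *For every $K\ge2$ and all powers $P_1,\dots,P_K>0$, there is a nonempty open set of fully connected $K$-user interference channels with two antennas per receiver, on which:*

1. *the capacity region is $\mathfrak R_{JD}$;*
2. *for every nonempty set $S$ of users, deleting the constraints on $R(S)$ from (2) strictly enlarges the region.*

*The set can be chosen so that all direct gain vectors have norm arbitrarily close to one.*

*Proof of Theorem 3)* Let $[x]\in\{0,\dots,K-1\}$ denote the residue of $x$ modulo $K$, and read receiver indices modulo $K$. For $1<a\le2$ and $0<\zeta\le1$, put

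$$h_{ji}=a^{[j-i]}\,(1,\ \zeta^{\,i})^{\mathsf T}.\tag{20}$$

The first antennas form a cyclic channel of the type in [1, Eq. (218)].

Take $l_t=j-t$ for $t=1,\dots,K-1$. Then $T_{t-1}=\{i:[j-i]\ge t\}$, and on this set $h_{j-t,i}=a^{-t}h_{ji}$. So the network is strictly degraded, with $\eta=1-a^{-2}$.

Order the interferers of receiver $j$ by increasing index, and let

$$f_k=\big(a^{[j-k]}\zeta^k\big)^{-1}(0,1)^{\mathsf T}.$$

Then $f_k^{\mathsf T}h_{jk}=1$, and $|f_k^{\mathsf T}h_{ji}|\le2^K\zeta$ for $i>k$. Moreover, $\gamma_k\le2$ and

$$\theta_i\ge\|\Lambda_j\|^{-1}\ge\Big(1+2\cdot4^K\sum_kP_k\Big)^{-1}.$$

Hence (17) holds for all small $\zeta$, uniformly in $a$. By Theorem 2, statement 1 holds in a neighborhood of (20).

For statement 2, consider first the limit $a=1$, $\zeta=0$. There $C_j(S)=\psi(P(S))$ for all $j$, where $P(S)=\sum_{i\in S}P_i$. Take

$$R_i=\frac{P_i}{P(S)}\,\psi(P(S))\quad(i\in S),\qquad R_i=0\quad(i\notin S).$$

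This point meets the constraints on $R(S)$ with equality. It satisfies all other constraints strictly, because $\psi$ is strictly concave and increasing. A slightly larger multiple of it violates the constraints on $R(S)$ and still satisfies all others strictly. This property persists for all nearby gains. It remains to choose $(a,\zeta)$ close enough to $(1,0)$ and to shrink the neighborhood. ■

***Remark 3)*** The open set in this proof is small, and we do not estimate its size. The second antenna is essential to the argument. With one antenna and at least two interferers, (17) forces $h_k^2>\gamma_k\Lambda$ for the first interferer in the order, so that this link is very strong.

# V. THE MANY-TO-ONE NETWORK

Unlike the conditions of [1], ours depend on the powers. We now show that this dependence cannot be removed, and that Theorem 1 captures it with the correct leading constant on a family of networks.

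In a *many-to-one network*, receiver $0$ is connected to the whole set $N$ of transmitters and demands a nonempty set $D\subset N$. Each transmitter $i\in U=N\setminus D$ has its own interference-free receiver, $Y_i=\sqrt{\gamma_i}X_i+Z_i$. We write $h_i=h_{0i}$.

## V.A) A Random Coding Scheme

The scheme below is superposition coding of the Han–Kobayashi type [4]. The cloud center is the residue of a Gaussian input modulo a coarse lattice. The lattices are aligned at receiver $0$, in the spirit of [11], [12]. Since the inputs remain Gaussian, the alignment costs no output entropy.

***Lemma 5)*** *If $\xi$ is Gaussian with variance $v>0$, then $H(\xi\mid\xi\bmod L)$ does not depend on the mean of $\xi$, and*

$$H(\xi\mid\xi\bmod L)=\exp\Big(-\frac{L^2}{8v}+o(L^2)\Big)\qquad\text{as }L\to\infty.$$

*Proof of Lemma 5)* See the Appendix. ■

***Theorem 4)*** *Consider a many-to-one network satisfying*

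$$C_0(D\cup S)+\sum_{i\in U\setminus S}\psi(\gamma_iP_i)>C_0(N)\qquad\text{for all }S\subsetneq U.\tag{21}$$

*Let $Q_i\ge0$, $i\in N$, be positive on $U$ and satisfy $\sum_iQ_ih_ih_i^{\mathsf T}=\sum_iP_ih_ih_i^{\mathsf T}$. Suppose that some nonzero $w\in\mathbb R^U$ satisfies $\sum_{i\in U}w_ih_i=0$ and*

$$\sum_{i\in U\setminus\{k\}}\frac{w_i^2}{Q_i}<\gamma_kw_k^2\qquad\text{whenever }w_k\ne0.\tag{22}$$

*Then the network is not in the strong interference regime.*

*Proof of Theorem 4)* Suppose that it is. The point with $R_i=\psi(\gamma_iP_i)$ on $U$ and zero rates on $D$ is achievable. Hence

$$\sum_{i\in S}\psi(\gamma_iP_i)\le C_0(S)\qquad\text{for all }S\subseteq U.\tag{23}$$

We construct an achievable point whose sum rate exceeds $C_0(N)$.

*The aligned mode.* Let the inputs $X_i\sim\mathcal N(0,Q_i)$ be independent. For $i\in U$, put $V_i=X_i\bmod L|w_i|$ if $w_i\ne0$, and $V_i=X_i$ otherwise. Define

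$$s=\sum_{i\in U}\frac{w_i^2}{Q_i},\qquad \xi=\frac1s\sum_{i\in U}\frac{w_iX_i}{Q_i},\qquad X_\perp=X_U-\xi w.$$

Then $\xi\sim\mathcal N(0,1/s)$ is independent of $X_\perp$. The output $Y_0$ depends on $X_U$ only through $X_\perp$. Given $X_\perp$, knowing $V$ is equivalent to knowing $\xi\bmod L$. By Lemma 5,

$$H(X_U\mid V,X_D,Y_0)\ge H(\xi\mid\xi\bmod L)=\exp\big(-sL^2/8+o(L^2)\big).$$

Given $Y_k$, the input $X_k$ is Gaussian with variance $(\gamma_k+1/Q_k)^{-1}$. So, for $w_k\ne0$,

$$H(X_k\mid V_k,Y_k)=\exp\big(-w_k^2(\gamma_k+1/Q_k)L^2/8+o(L^2)\big).$$

This entropy is zero when $w_k=0$. Condition (22) says that $s<w_k^2(\gamma_k+1/Q_k)$. We can therefore fix $L$ so large that

$$\kappa\triangleq H(X_U\mid V,X_D,Y_0)-\sum_{k\in U}H(X_k\mid V_k,Y_k)>0.$$

We have $I(X;Y_0)=C_0(N)$ and $H(X_U\mid V,X_D)=\sum_kH(X_k\mid V_k)<\infty$. The chain rule now gives

$$I(X_D,V;Y_0)+\sum_{k\in U}I(X_k;Y_k\mid V_k)=C_0(N)+\kappa.\tag{24}$$

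*Time sharing.* Use the aligned mode for a fraction $\epsilon$ of the time. For the remaining time use Gaussian inputs of powers $(P_i-\epsilon Q_i)/(1-\epsilon)$, with $V_i=X_i$. The power constraints are met, and the covariance of $Y_0$ is the same in both modes. We code across the modes, so all mutual informations below are averaged over them. The left side of (24) then equals $C_0(N)+\epsilon\kappa$.

Fix $\eta>0$ so small that the rates $\rho_k=\psi(\gamma_kP_k)-\eta$ are positive and (21) holds with $\rho_i$ in place of $\psi(\gamma_iP_i)$. Transmitter $k\in U$ uses a superposition code with cloud center $V_k$, total rate $\rho_k$, and satellite rate

$$p_k=I(X_k;Y_k\mid V_k)=O(\epsilon).$$

For small $\epsilon$ we have $\rho_k<I(X_k;Y_k)$, so its own receiver decodes both layers. As usual, rates on the boundary are understood as limits of achievable rates.

*Decoding at receiver $0$.* This receiver decodes $X_D$ and the cloud centers, treating the satellites as noise. The rates it can decode form the usual multiple-access polymatroid [6, Ch. 4]. Its rank function $I_\epsilon(\cdot)$ tends to $C_0(\cdot)$ as $\epsilon\to0$.

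By (23), for small $\epsilon$ this polymatroid contains the point with cloud rates $\rho_k-p_k$ and zero rates on $D$. Increase the rates on $D$ until none can be increased further. Each index in $D$ then lies in a tight constraint. A union of tight sets is tight, by submodularity, so $D\cup S$ is tight for some $S\subseteq U$. The sum of all message rates is

$$I_\epsilon(D\cup S)+\sum_{k\in U\setminus S}\rho_k+\sum_{k\in S}p_k.$$

If $S=U$, this equals $C_0(N)+\epsilon\kappa$. If $S\ne U$, it exceeds $C_0(N)$ for small $\epsilon$, by the choice of $\eta$. In both cases the achievable point lies outside $\mathfrak R_{JD}$, a contradiction. ■

***Remark 4)*** Suppose there are $r+1$ interference vectors in general position in $\mathbb R^r$, with linear relation $w$. Minimizing over $f_k$ shows that separation holds exactly when

$$\sum_{i\ne k}\theta_iw_i^2>\gamma_kw_k^2\qquad\text{for some }k.$$

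Apart from the case of equality, (22) is the negation of this condition with $1/Q_i$ in place of $\theta_i$.

## V.B) The Threshold for Joint Decoding

The *simplex network* is the following many-to-one network. Receiver $0$ has $r$ antennas. It is served by $r$ transmitters of power $P_0$, whose gain vectors form an orthonormal basis. There are $m=r+1$ interferers of power $P$, with $\gamma_i=1$, whose Gram matrix at receiver $0$ is $a^2\Pi$ for some $a>0$. Define the effective signal-to-noise ratio

$$Q=P+P_0/a^2.$$

***Theorem 5)*** *Consider the simplex network, and put $\omega=\sqrt{2/r}$.*

1. *If*
$$r\,\psi\Big(\frac{a^2P}{1+P_0}\Big)\ge(r+1)\,\psi(P),\tag{25}$$
*then the interference is very strong: joint decoding achieves all single-user capacities simultaneously.*
2. *Whether or not (25) holds, the network is in the strong interference regime if*
$$a^2\ge1+\omega+\frac{3+\log r}{r}\qquad\text{and}\qquad Q+\frac1{a^2}\le\frac{r^2}{(r+1)(1+\omega)^2}.\tag{26}$$
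3. *If (25) fails and $Q>r$, the network is not in the strong interference regime.*

*Proof of Theorem 5)* For $S\subseteq U$, the quantity

$$F(|S|)=C_0(D\cup S)-r\psi(P_0)-|S|\psi(P)$$

depends only on $|S|$. It is concave by submodularity, and $F(0)=0$. Condition (25) states that $F(m)\ge0$.

*Part 1.* If $F(m)\ge0$, then $F\ge0$ throughout. Removing an element of $D$ from a set lowers $C_0$ by at most $\psi(P_0)$. Hence the vector of single-user capacities satisfies every constraint in (2).

*Part 3.* If $F(m)<0$, then $F(s)\ge(s/m)F(m)>F(m)$ for $s<m$, which is (21). Apply Theorem 4 with $Q_i=0$ on $D$, $Q_i=Q$ on $U$, and $w=\mathbf 1$. Condition (22) becomes $r<Q$.

*Part 2.* Only receiver $0$ has interferers. Label them $1,\dots,m$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb R^m$. Define

$$v_1=\mathbf e_1,\qquad v_t=\mathbf e_t-\frac{\mathbf e_1+\dots+\mathbf e_{t-1}}{t-1}\quad(2\le t\le m).$$

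The restriction of $v_t$ to $\{t,\dots,m\}$ is $\mathbf e_t$, and $\mathbf e_t\mathbf e_t^{\mathsf T}$ is the Gram matrix of receiver $t$. Repeated use of Rule 2 therefore certifies $\sum_tv_tv_t^{\mathsf T}$ at cost zero.

Average this matrix over all labelings. For $t\ge2$, the vector $v_t$ is orthogonal to $\mathbf 1$ and $|v_t|^2=1+1/(t-1)$. So $v_tv_t^{\mathsf T}$ averages to $|v_t|^2\Pi/r$. By Rule 3,

$$\Gamma'=\frac1mI+\Big(1+\frac1r\sum_{t=1}^r\frac1t\Big)\Pi$$

is certified at cost zero.

Put $x=\omega(1+\omega)$ and $B=x\Pi-\frac1mI$. Since $\omega^2=2/r$ and $\sum_{t\le r}1/t\le1+\log r$, the first inequality in (26) gives $a^2\Pi-\Gamma'\succeq B$.

It remains to bound the cost of $B$. Here $\Lambda=(1+a^2Q)I$ and $\sum_iu_iu_i^{\mathsf T}=(m/r)I$. All $\theta_i$ equal

$$\theta=\frac{r}{m\,(Q+a^{-2})}.$$

With $\sigma=(r\theta)^{-1/2}$, the second inequality in (26) reads $\sigma\le1/(1+\omega)$. Every row of $B$ has margin

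$$\mu=\frac{xr(1-\sigma)-1}{m}\ge\frac{r\omega^2-1}{m}=\frac1m.$$

Consequently,

$$\tau(B)=\frac{x^2}{2m\mu\theta}\le\frac{x^2r\sigma^2}{2}\le\frac{r\omega^2}{2}=1.$$

Rule 4 and Theorem 1 complete the proof. ■

***Corollary 2)*** *Fix $a>1$. For all sufficiently large $r$, a simplex network for which (25) fails is in the strong interference regime if*

$$Q\le r-2\sqrt{2r}-2,$$

*and is not in that regime if $Q>r$.*

*Proof of Corollary 2)* The first inequality in (26) holds for large $r$. The right side of the second is at least $(r-1)(1-2\omega)\ge r-2\sqrt{2r}-1$, and $a^{-2}<1$. ■

***Remark 5)*** Condition (25) fails whenever $P_0\ge a^2-1$. Fix such $a>1$ and $P_0$, and let $r$ be large. Joint decoding is then exactly optimal for all $P\le r-O(\sqrt r)$ and strictly suboptimal for all $P>r$, although the gains are the same in both cases. No sufficient condition on the gains alone can therefore cover these networks.

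# CONCLUSION

We showed that a Gaussian receiver can be in the strong interference regime while it is blind to linear combinations of its interferers that other receivers can see. Independence of the codebooks limits how closely the interferers can align, and below an explicit power level any alignment costs at least as much output entropy as it saves. This gave a general sufficient condition, a stability theorem for strictly degraded networks, and exact capacity regions on open sets of $K$-user channels with two receive antennas. For the simplex network, an alignment scheme matches the converse up to $O(\sqrt r)$ in the threshold.

These results do not characterize the whole strong interference regime. The window in Corollary 2 remains open. So does the question of whether strict degradedness is stable at a fixed low signal-to-noise ratio for arbitrarily many interferers in general position, since (19) allows at most $2r_j-1$ of them.

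# APPENDIX

➢ ***Proof of Lemma 5***

Shifting $\xi$ only relabels the residues, so we may take its mean to be zero. By scaling, we may take $v=1$.

For the lower bound, let the residue be $t\in[L/2-1/L,\,L/2]$, with $L$ large. The two most likely values of $\xi$ are $t$ and $t-L$. Their likelihood ratio is $\exp(L(L/2-t))\in[1,e]$. No value therefore has conditional probability above $e/(1+e)$, and the conditional entropy is at least $\log(1+1/e)$. Such residues have probability at least $e^{-L^2/8}/(L\sqrt{2\pi})$. This proves the lower bound.

For the upper bound, let $J$ be the integer nearest to $\xi/L$. The pair $(J,\ \xi\bmod L)$ determines $\xi$ almost surely, so the conditional entropy is at most $H(J)$. The probabilities $p_k=\Pr(J=k)$ satisfy

$$1-p_0\le2e^{-L^2/8},\qquad p_k\le\exp\big(-(|k|-\tfrac12)^2L^2/2\big)\quad(k\ne0).$$

We have $p_0\log(1/p_0)\le1-p_0$, and $p\log(1/p)$ is increasing for $p\le1/e$. Summing over $k$ gives $H(J)=O(L^2e^{-L^2/8})$. ■
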